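# Robust stabilization of queueing networks with one bit of feedback per buffer

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers a queueing network whose rates vary in an unknown way and whose controller is told only which buffers have emptied. The first main result concerns the minimum time game of Atar and Dupuis, with reflection directions given by an open routing matrix. Whenever this game has a finite value, an explicit policy that uses only these reports stabilizes the network and satisfies a small gain inequality. The second concerns preemptive networks with a convex set of schedules, in which jobs pass through buffers of increasing level and have arbitrary, unobserved service requirements. A single policy with no parameters keeps all delays bounded for every input with bounded burstiness and load less than one. The third result measures the cost in backlog. For parallel buffers whose schedules form the positive part of a Euclidean ball, the least worst case backlog of a deterministic one-bit policy at load $1-\varepsilon$ is $\exp(\Theta(\varepsilon^{-1/2}))$, and the same policy attains this order.

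## 1 Introduction and motivation

The traffic offered to a communication or manufacturing network is seldom known in advance. Atar and Dupuis [3] proposed to treat this uncertainty in the manner of $H^\infty$ control. One player assigns the servers, an opponent selects the rates, and the cost is the time needed to empty the network. The network can be robustly stabilized when the value of this game is finite. Dupuis [8] later found an explicit formula for the value in a large class of such games.

That theory corresponds to state feedback. Its natural sequel, as in $H^\infty$ control, is the problem of output feedback, and constrained dynamics come with a distinguished output: the times at which the state meets each face of the orthant. A server notices when it runs out of work, even if it cannot measure the work that is waiting. Some feedback is certainly needed. If a single server with $d$ buffers receives none, the opponent can direct all traffic to the buffer that is served least, and no load above $1/d$ can be sustained.

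It may appear that reports of emptiness cannot be enough. A congested buffer always makes the same report, however large its content, and past estimates of the rates are of no use against an opponent who can change them. The goal of this paper is to show that, for the two classes of networks treated below, these reports nevertheless give the full stability region.

The policies are of the maximum weight type introduced by Tassiulas and Ephremides [17]. In place of the content $x$ of a buffer we use $\log a$, where the *age* $a$ is the time since the buffer was last empty. The age is not an estimate of the content, since an old buffer may be nearly empty. What matters is that $x$ is at most a constant times $a$. The growth of the weight therefore adds only the bounded term $x/a$ to the derivative of $x\log a$, while the choice of schedule contributes a negative term proportional to the largest weight.

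Robust stability has been established for policies that observe queue lengths [1, 11] or time stamps [2], in the adversarial framework of [5]. Policies based on emptiness alone have been studied for constant rates. In a crossbar switch, matchings of maximum size can be unstable [14], and maximal matchings guarantee half the capacity [7]. The closest work known to us is that of Mohan, Gopalan and Kumar [15], who obtain full capacity with one bit per queue for certain special conflict graphs. Multihop policies that need no exchange of queue lengths appear in [6, 10], but these count packets and assume fixed rates. We know of no earlier one-bit policy that achieves full capacity for general sets of schedules and varying rates.

Several of our ingredients have precedents. The stabilizability criterion of Section 2 is of the type found by Blackwell [4]. Slowly growing weights were applied to queue lengths, for a different purpose, by Shah and Shin [16]. The preference for upstream buffers in Section 3 goes back to the first-buffer-first-served rule [13], and queues indexed by hop count are used in [10].

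The paper is arranged as follows. Section 2 treats the game of [3] for open routing matrices. Section 3 removes the need for any model of the service requirements, when routes pass through buffers of increasing level. It also draws consequences for random inputs. The backlog bounds in both sections are large. Section 4 shows, for deterministic policies and a Euclidean set of schedules, that an exponential bound cannot be avoided. Section 5 contains examples.

## 2 Formulation of a Game with Boundary Observations

We write $|x|\doteq\sum_i|x_i|$. *Slot* $n$ is the time interval $(n,n+1]$, and for integers $m\le n$ the set of slots $m,\dots,n-1$ is denoted by $[m,n)$.

**Condition 2.1** *$P$ is a substochastic $d\times d$ matrix with zero diagonal and spectral radius less than one, and $\gamma_i\doteq e_i-\sum_lP_{il}e_l$. The sets $C_1,\dots,C_J\subset\mathbb R^d$ are nonempty and compact.*

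For $x\in\mathbb R^d_+$ and locally integrable $\beta$ there is a unique continuous pair $(\phi,\eta)$ with

$$\phi(t)=x+\int_0^t\beta(s)ds+\sum_i\gamma_i\eta_i(t)\in\mathbb R^d_+, \tag{2.1}$$

where $\eta_i$ starts at zero, is nondecreasing, and increases only when $\phi_i=0$ [9]. The one dimensional reflection formula gives

$$\eta_i(t)-\eta_i(s)\le\int_s^t|\beta_i|+\sum_lP_{li}\,(\eta_l(t)-\eta_l(s)).$$

Since $(I-P^T)^{-1}$ is nonnegative, the increments of $\eta$ and $\phi$ over $[s,t]$ are bounded by a constant times $\int_s^t|\beta|$.

In the game of [3, Section 4], under Condition 4.1 of that paper, the minimizer selects $j(t)\in\{1,\dots,J\}$. The maximizer responds with $\beta(t)\in C_{j(t)}$ through a nonanticipating strategy. The value $V(x)$ is the supremum over strategies of the infimum over controls of the time at which $\phi$ reaches the origin. Define

$$H(p)\doteq\min_j\max_{\beta\in C_j}\langle p,\beta\rangle,\qquad \mathcal P\doteq\{p:\langle p,\gamma_i\rangle\ge0\text{ for all }i\}\subset\mathbb R^d_+,$$

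$$\varepsilon\doteq-\max\{H(p):p\in\mathcal P,\ \max_ip_i=1\}.$$

We now restrict the minimizer. At the end of each slot it learns, for each $i$, whether $\phi_i$ vanished during the slot, and it learns nothing else. These reports determine the ages. We set $a_i(n)\doteq1$ for $n\le0$, and for $n\ge0$

$$a_i(n+1)\doteq\begin{cases}1&\text{if buffer } i\text{ is empty at some time in slot }n,\\ a_i(n)+1&\text{otherwise.}\end{cases} \tag{2.2}$$

Let $A(n)\doteq\max_ia_i(n)$. Let $X$ be the Markov chain with transition matrix $P$, killed when it leaves the network, and put

$$p_i(n)\doteq E\Big[\max_{m\ge0}\log a_{X_m}(n)\,\Big|\,X_0=i\Big].$$

The maximum is over the lifetime of the chain, and the ages are held fixed in the expectation. The policy uses throughout slot $n$ an index $j(n)$ that attains the minimum in $H(p(n))$.

**Lemma 2.1** *For all $i$ and $n$,*

$$\max_lp_l(n)=\log A(n),\qquad 0\le\langle p(n),\gamma_i\rangle\le\log a_i(n),\qquad p_i(n+1)-p_i(n)\le\frac1{a_i(n)}.$$

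**Proof** The first relation follows from $\log a_l\le p_l\le\log A$. By the Markov property, $\langle p,\gamma_i\rangle$ is the mean difference between the maximum over $m\ge0$ and the maximum over $m\ge1$, an empty maximum being zero. This difference lies in $[0,\log a_i]$. Finally, the largest age on a path from $i$ is at least $a_i(n)$, and it grows by at most one in a slot. ∎

To express robustness we allow $\beta$ to violate its constraint. For $n\ge0$ let

$$\delta(n)\doteq\int_n^{n+1}\operatorname{dist}(\beta(t),C_{j(n)})\,dt,$$

with the distance taken in the norm $|\cdot|$. The initial state is also counted as a disturbance. Thus we set $\delta(-1)\doteq|x|$, $\delta(n)\doteq0$ for $n<-1$, and $\phi\doteq0$ at negative times. Define

$$D[m,n)\doteq\sum_{m\le i<n}\delta(i),\qquad Q_c(n)\doteq\sup_{\ell\ge0}\big(D[n-\ell,n)-c\ell\big). \tag{2.3}$$

The quantity $Q_c$ is the content of a single queue that is fed by the disturbance and served at rate $c$.

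**Theorem 2.2** *Assume Condition 2.1. There is $G<\infty$, depending only on $P$ and $\max_j\max_{\beta\in C_j}|\beta|$, for which the following hold.*

1. *If $\varepsilon\le0$, then $V(x)=\infty$ whenever all coordinates of $x$ are positive.*

2. *If $\varepsilon>0$, then under the policy above, for every $x$, every locally integrable $\beta$ and every $n\ge0$,*
$$|\phi(n)|\le e^{G/\varepsilon}+\frac G\varepsilon\,Q_{\varepsilon/G}(n). \tag{2.4}$$

3. *If $\varepsilon>0$ and a positive bound $y\ge|x|$ is given, then the same policy, restarted with successively shorter slots, brings $\phi$ to the origin by time $4Gy/\varepsilon$ against every strategy. In particular $V(x)\le4G|x|/\varepsilon$.*

**Remark** By parts 1 and 3, the network can be robustly emptied using the reports if and only if it can be robustly emptied at all. Part 2 is the small gain inequality. Violations of the model may be arbitrarily large, and they are forgotten at a fixed linear rate.

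**Proof** If $\varepsilon\le0$ there are a nonzero $p\in\mathcal P$ and vectors $\beta_j\in C_j$ with $\langle p,\beta_j\rangle\ge0$. The strategy $\beta(t)=\beta_{j(t)}$ makes $\langle p,\phi\rangle$ nondecreasing, which proves part 1.

Let $\varepsilon>0$. The constants $c_1$ and $c_2$ below depend on the same data as $G$. Note that $\varepsilon$ is bounded above in terms of these data. Buffer $i$ was empty in slot $n-a_i(n)$, and so

$$\phi_i(m)\le c_1\big(a_i(n)+D[n-a_i(n),m)\big)\qquad\text{for }m=n,\ n+1. \tag{2.5}$$

The increment of $\eta_i$ in slot $m$ is at most $c_1(1+\delta(m))$, and it is zero unless $a_i(m+1)=1$. Put $\Phi(m)\doteq\langle p(m),\phi(m)\rangle$. By Lemma 2.1 we have $p(m)\in\mathcal P$, and hence $H(p(m))\le-\varepsilon\log A(m)$. The other bounds of that lemma then give

$$\begin{aligned}\Phi(m+1)-\Phi(m)\le{}&\big(-\varepsilon+(1+dc_1)\delta(m)\big)\log A(m)\\&+c_1\sum_{i:\,a_i(m+1)=1}\log a_i(m)+\sum_i\frac{\phi_i(m+1)}{a_i(m)}.\end{aligned} \tag{2.6}$$

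Fix $n$, and let $\kappa\in(0,1]$ be a number to be chosen. Let $T$ be the least positive integer with $A(n-T)\le\kappa T$, and put $s\doteq n-T$ and $D\doteq D[n-2T,n)$. For $s\le m\le n$ we have $A(m)\le2T$ and $m-A(m)\ge n-2T$. We sum (2.6) over $m\in[s,n)$ and use three estimates.

- By (2.5), $\Phi(s)\le dc_1(\kappa T+D)\log2T$.
- For each $i$, the ages that are reset during these slots add up to at most $T+A(s)\le2T$. The same bound holds for their logarithms.
- When (2.5) is inserted in the last term of (2.6), a given $\delta(l)$ occurs only for those $m\ge l$ with $a_i(m)\ge m-l$. For each $i$ its total coefficient is therefore at most $c_1(2+\log2T)$.

By the minimality of $T$, we have $A(m)>\kappa T/2$ for $s<m\le s+T/2$. Since $\Phi(n)\ge0$, it follows that for $T\ge2/\kappa$

$$\frac{\varepsilon T}4\log\frac{\kappa T}2\le c_2\big[T+(\kappa T+D)\log2T\big]. \tag{2.7}$$

We may assume $c_2\ge\varepsilon$. Take $\kappa\doteq\varepsilon/(32c_2)$ and $T_0\doteq\max(8/\kappa^2,e^{1/\kappa})$. If $T\ge T_0$, then $\log(\kappa T/2)\ge\frac12\log2T$ and $1\le\kappa\log2T$, so that (2.7) yields $D\ge2\kappa T$. In that case $Q_{\kappa/2}(n)\ge\kappa T$. Thus in all cases

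$$A(n)\le2T\le2T_0+2Q_{\kappa/2}(n)/\kappa.$$

By (2.5), $|\phi(n)|\le dc_1(2A(n)+Q_{\kappa/2}(n))$. This proves part 2 for a suitable $G\ge\varepsilon$.

For part 3, the only disturbance is the initial state. Use slots of length $\Delta\doteq\frac12ye^{-G/\varepsilon}$. By scaling, (2.4) gives $|\phi|\le y/2$ at the end of the first slot that ends after time $Gy/\varepsilon$. This takes time at most $2Gy/\varepsilon$. Restart with $y/2$ in place of $y$, and continue in this way. The durations sum to at most $4Gy/\varepsilon$, and by continuity $\phi$ vanishes at the limiting time. Against a nonanticipating strategy the resulting control is well defined, one slot at a time. ∎

## 3 A Policy for Networks with Arbitrary Service Requirements

The policy of Section 2 uses the matrix $P$, which specifies how work at one buffer becomes work at the next. When service requirements are unknown and variable there is no such matrix. We now consider individual jobs and make no statistical assumption about them.

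**Condition 3.1** *Each buffer $k\in\{1,\dots,d\}$ has a level $h(k)\in\{1,\dots,L\}$, and every level is used. Each job enters at a time $t\ge0$, visits buffers of strictly increasing level, and requires a finite positive amount of work at each. Finitely many jobs enter in any bounded interval. The set of schedules $K\subset[0,1]^d$ is compact and convex, has nonempty interior, and contains $v$ whenever $0\le v\le u\in K$.*

A schedule $u(n)\in K$ is selected for each slot. During that slot buffer $k$ performs work at rate $u_k(n)$ whenever it holds a job. The jobs within a buffer may be served in any order, and interrupted work is resumed without loss. Any network with routes of bounded length can be put in this form, by sorting the jobs at each station according to the number of steps they have completed. In particular, a job may visit the same station repeatedly.

Define the ages by (2.2), and let

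$$f_1(a)\doteq\log a,\qquad f_{j+1}(a)\doteq\log(1+f_j(a)).$$

The policy is

$$u(n)\in\arg\max_{u\in K}\sum_kw_k(n)u_k,\qquad w_k(n)\doteq f_{h(k)}(a_k(n)). \tag{3.1}$$

If $K$ is a product of sets belonging to different stations, then each station can carry out (3.1) by itself. Each $f_j$ is increasing and unbounded on $[1,\infty)$, and

$$f_j(1)=0,\qquad f_j'(a)\le1/a,\qquad f_{j+1}\le f_j,\qquad f_j(\sqrt a)\ge f_j(a)/2.$$

Let $W_k(m,n]$ be the total work that will be required at buffer $k$ by the jobs that enter the network during $(m,n]$. Jobs present initially are regarded as entering at time 0.

**Condition 3.2** *There are $\varepsilon\in(0,1)$, an integer $b\ge1$, and sequences $\lambda(n)\in(1-\varepsilon)K$ and $\delta(n)\ge0$, such that for all $k$ and all integers $m<n$*

$$W_k(m,n]\le b+\sum_{m\le i<n}\big(\lambda_k(i)+\delta(i)\big).$$

The controller knows none of these quantities. We define $D$ and $Q_c$ from $\delta$ by (2.3).

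**Theorem 3.1** *Assume Conditions 3.1 and 3.2, and use the policy (3.1). There are $c\in(0,1)$, depending only on $K$ and $\varepsilon$, and $B<\infty$, depending only on $K$, $\varepsilon$ and $b$, with the following property. At each time $n\ge0$, every job present has been in the network for at most*

$$B+Q_c(n)/c,$$

*and the total unfinished work is at most $3d$ times this number.*

**Remark** Suppose that for some $\rho<1$ and $\sigma<\infty$

$$W(m,n]\in(\rho(n-m)+\sigma)K\qquad\text{for all }m<n. \tag{3.2}$$

Choose $N$ with $\rho+\sigma/N<1$, and let $\lambda$ be the average input over successive blocks of $N$ slots. Then Condition 3.2 holds with $\delta=0$ and $b=2N$, so all delays are bounded. Conversely, if any sequence of schedules keeps all delays bounded, then (3.2) holds with $\rho=1$ and some $\sigma$.

The proof is an induction on the level. The iterated logarithms place the levels on separate time scales. As a result, a buffer of large weight sees nearly the same input as it would if jobs reached it immediately.

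We first need a bound on delays in terms of ages. Let $r_0\doteq0$ and

$$r_j(n)\doteq\max_{k:\,h(k)\le j}\big[a_k(n)+r_{h(k)-1}(n-a_k(n))\big]. \tag{3.3}$$

Then $r_j\ge r_{j-1}$, $r_j\ge a_k$ if $h(k)\le j$, and $r_j(n)\le j$ for $n\le0$.

**Lemma 3.2** *The sequence $n-r_j(n)$ is nondecreasing. A job that enters by time $n-r_j(n)$ has completed all its work at levels $1,\dots,j$ by time $n$.*

**Proof** Both statements are trivial for $j=0$, and we use induction. Put $m_k\doteq n-a_k(n)$, which is nondecreasing in $n$. Then $n-r_j(n)$ is the minimum of $m_k-r_{h(k)-1}(m_k)$ over $h(k)\le j$, which gives the first statement. A job that enters by that time and visits such a buffer $k$ has reached it by time $m_k$. The buffer is empty at some time in slot $m_k$, so the job has left it by time $m_k+1\le n$. ∎

For a set of slots $I=[s,t)$, let $\#_I\{\cdot\}$ denote the number of slots of $I$ that satisfy a given condition, and put

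$$Z_j(I)\doteq r_j(s)+D[s-r_j(s),t).$$

**Lemma 3.3** *Let $h(k)=i$ and $M>0$, and let $R\ge b$ be an integer. With $N\doteq\#_I\{r_{i-1}>R\}$,*

$$\sum_{n\in I}(w_k(n)\wedge M)(u_k(n)-\lambda_k(n))\le5|I|(1+f_i(R))+5M(Z_i(I)+N+R).$$

**Proof** Consider the jobs that receive service at buffer $k$ during $(s,t]$. Call such a job *late* if it entered by time $s$, or if it entered in a slot $n\ge s$ and had not reached buffer $k$ by time $n+2R$.

By Lemma 3.2 and Condition 3.2, late jobs of the first kind require at most $b+r_i(s)+D[s-r_i(s),s)$ work at $k$. For a job of the second kind we have $n+2R<t$, and Lemma 3.2 gives $r_{i-1}(n+q)\ge q$ for $1\le q\le2R$. Hence the slots $n+R+1,\dots,n+2R$ are counted in $N$. The union of the corresponding intervals $[n,n+R)$ thus has at most $N$ slots, and each of its components has length at least $b$. Applying Condition 3.2 to each component, we find that these jobs require at most $2N+D[s,t)$ work at $k$. The total work $\Lambda$ of late jobs at $k$ therefore satisfies

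$$\Lambda\le Z_i(I)+2N+R. \tag{3.4}$$

Divide $I$ into *runs*, the maximal intervals on which $a_k$ is strictly increasing. Every run other than the first begins with $a_k=1$. Consider a run $m_0,\dots,m_1$ of length $\ell$. The buffer is nonempty throughout $(m_0,m_1]$. Let $\Lambda'$ be the work it performs on late jobs in that interval.

Any other job served in $(m_0,m_1]$ entered after $m_0'\doteq\max(s,m_0-2R)$. Indeed, if $m_0>s$ then the buffer was empty in slot $m_0-1$, so the job reached it after time $m_0-1$. It follows that

$$\sum_{n=m_0}^{m_1}u_k(n)\le1+\Lambda'+W_k(m_0',m_1].$$

By Condition 3.2, for $m_0\le m\le m_1$,

$$S(m)\doteq\sum_{n=m}^{m_1}(u_k(n)-\lambda_k(n))\le(m-m_0)+4R+\Lambda'+D[m_0',m_1).$$

The sequence $g\doteq w_k\wedge M$ is nondecreasing on the run, and $g(m)-g(m-1)\le1/(m-m_0)$ for $m>m_0$. Summation by parts shows that the contribution of the run to the sum in the lemma is

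$$g(m_0)S(m_0)+\sum_{m=m_0+1}^{m_1}(g(m)-g(m-1))S(m)\le\ell+4Rg(m_1)+M\big(\Lambda'+D[m_0',m_1)\big). \tag{3.5}$$

For the first run we use (3.5) and $g(m_1)\le M$. For a later run with $\ell>2R$ we use (3.5) and

$$Rg(m_1)\le Rf_i(\ell)\le Rf_i(R)+R\log(\ell/R)\le\ell(1+f_i(R)).$$

A later run with $\ell\le2R$ contributes at most $\ell f_i(2R)\le\ell(1+f_i(R))$, since $u_k\le1$. The intervals $[m_0',m_1)$ of the runs to which (3.5) was applied cover each slot at most twice. The sum is therefore at most

$$5|I|(1+f_i(R))+M\big(4R+\Lambda+2D[s,t)\big),$$

and (3.4) completes the proof. ∎

Choose $\theta\in(0,1]$ such that $\theta e_k\in K$ for all $k$. With empty maxima equal to zero, define

$$v_j(n)\doteq\max_{h(k)>j}w_k(n),\qquad \hat w_j(n)\doteq\max_{1\le i\le j}f_i(r_i(n)).$$

Since $\lambda(n)\in(1-\varepsilon)K$, the rule (3.1) gives $\langle w,u-\lambda\rangle\ge\varepsilon\theta\max_kw_k$ in every slot. Hence

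$$\sum_{h(k)\le j}w_k(u_k-\lambda_k)\ge\varepsilon\theta\max_{h(k)\le j}w_k-dv_j. \tag{3.6}$$

**Lemma 3.4** *For $1\le j\le L$ there are $\kappa_j\in(0,1]$ and $G_j\ge1$, depending only on $K$ and $\varepsilon$, and numbers $T_j$ and $M_j$, depending also on $b$, such that the following hold.*

*(i) Given $n$, let $T$ be the least positive integer with $r_j(n-T)\le\kappa_jT$. Put $s\doteq n-T$ and $I\doteq[s,n)$. If $T\ge T_j$, then*

$$D[s-r_j(s),n)+\#_I\{v_j>\kappa_jf_j(T)\}\ge\kappa_jT.$$

*(ii) For every interval of slots $I$ and every $M\ge M_j$,*

$$\#_I\{\hat w_j>G_jM\}\le G_j\big(Z_j(I)+\#_I\{v_j>M\}\big).$$

**Proof** Statement (ii) is trivial for $j=0$, with $G_0=M_0=1$. Assume (ii) for $j-1$, write $G\doteq G_{j-1}$, and let

$$\kappa=\kappa_j\doteq\frac{\varepsilon\theta}{400\,dG^2}.$$

In the notation of (i), Lemma 3.2 implies

$$r_j(m)\le2T\ \text{ for }s\le m\le n,\qquad s-r_j(s)\ge n-2T. \tag{3.7}$$

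*Proof of (i).* Suppose that the inequality fails. We show that $T$ is bounded. Below, the terms $o(\cdot)$ and the phrase "for large $T$" depend only on $K$, $\varepsilon$ and $b$.

Put $F\doteq f_j(2T)$. We have $Z_j(I)\le2\kappa T$. By (3.7) the weights at level $j$ are at most $F$ on $I$, and so $\#_I\{v_{j-1}>F\}\le\kappa T$. For large $T$ the induction hypothesis applies with $M=F$, and shows that

$$\mathcal B\doteq\{m\in I:\hat w_{j-1}(m)>GF\}\quad\text{satisfies}\quad|\mathcal B|\le3G\kappa T.$$

Let $R_1\doteq b$, and let $R_i\doteq\lceil f_{i-1}^{-1}(GF)\rceil$ for $2\le i\le j$. If $m\in I$ and $r_{i-1}(m)>R_i$, then $m\in\mathcal B$. For $i\ge2$ we have $f_i(R_i)\le1+\log(1+GF)$, so $f_i(R_i)=o(F)$ for every $i\le j$. Also $b\le R_i\le\sqrt T$ for large $T$, because for $j\ge2$ the quantity $F=\log(1+f_{j-1}(2T))$ is of smaller order than $f_{j-1}(\sqrt T/2)$. We apply Lemma 3.3 with $M=GF$ to each buffer of level at most $j$, and obtain

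$$\Sigma\doteq\sum_{m\in I}\sum_{h(k)\le j}(w_k\wedge GF)(u_k-\lambda_k)\le25dG^2\kappa FT+o(FT). \tag{3.8}$$

We next bound $\Sigma$ from below. Call $m\in I$ *regular* if $m\notin\mathcal B$ and $v_j(m)\le\kappa F$. At most $4G\kappa T$ slots are not regular, and each contributes at least $-dGF$. In a regular slot the truncation has no effect, so (3.6) applies.

Let $q\doteq\lceil\sqrt T\rceil$, and consider $m$ with $s+q\le m\le s+T/2$. By the minimality of $T$ we have $r_j(m)>\kappa T/2$. Let buffer $k$, of level $i$, attain the maximum in (3.3) at time $m$. If $a_k(m)\le q$, then by Lemma 3.2, for large $T$,

$$r_{i-1}(m-q)\ge r_{i-1}(m-a_k(m))-(q-a_k(m))>\kappa T/2-q>R_i,$$

so that $m-q\in\mathcal B$. With at most $|\mathcal B|$ exceptions, therefore, $a_k(m)>\sqrt T$, and hence $w_k(m)\ge f_j(\sqrt T)\ge F/3$. At least $T/2-7G\kappa T-o(T)$ regular slots have this property. Consequently

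$$\Sigma\ge\frac{\varepsilon\theta F}3\Big(\frac T2-7G\kappa T\Big)-d\kappa FT-4dG^2\kappa FT-o(FT).$$

Comparison with (3.8) gives $\varepsilon\theta/6\le33dG^2\kappa+o(1)$. By the choice of $\kappa$ this is impossible for large $T$, which proves (i).

*Proof of (ii).* Choose $M_j\ge M_{j-1}$ so large that $T^*\doteq f_j^{-1}(M/\kappa)\ge T_j$ for all $M\ge M_j$. Fix $I=[s_0,t)$, and put

$$Y\doteq Z_j(I)+\#_I\{v_j>M\},\qquad E\doteq\{n\in I:r_j(n)>2T^*\}.$$

For $n\in E$ define $T$ as in (i). Then $T>T^*$ by (3.7).

If $n-T<s_0$, the minimality of $T$ gives $r_j(s_0)>\kappa(n-s_0)$. There are at most $2r_j(s_0)/\kappa$ such $n$.

If $n-T\ge s_0$, then (i) and Lemma 3.2 show that the sequence

$$\delta'(m)\doteq\delta(m)1_{\{s_0-r_j(s_0)\le m<t\}}+1_{\{m\in I,\ v_j(m)>M\}}$$

has sum at least $\kappa T$ over $[n-2T,n)$. Select the largest such $n$, then the largest that does not exceed $n-2T$, and so on. The selected intervals are disjoint, and each accounts for at most $2T$ values of $n$. The number of these $n$ is therefore at most $(2/\kappa)\sum_m\delta'(m)$.

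Together the two cases give $|E|\le2Y/\kappa$. On $I\setminus E$ we have $f_j(r_j)\le f_j(2T^*)\le M'\doteq2M/\kappa$. Thus on $I$ the set $\{v_{j-1}>M'\}$ is contained in $E\cup\{v_j>M\}$. The induction hypothesis, applied with $M'$, yields

$$\#_I\{\hat w_j>GM'\}\le|E|+G(Y+|E|)\le5GY/\kappa.$$

This proves (ii) with $G_j\doteq5G/\kappa$. ∎

**Proof of Theorem 3.1.** Apply Lemma 3.4(i) with $j=L$, where $v_L=0$, and put $c\doteq\kappa_L/4$. Either $T<T_L$, or $D[n-2T,n)\ge4cT$ and hence $Q_c(n)\ge2cT$. With $B\doteq\max(2T_L,b)$, (3.7) gives

$$r\doteq r_L(n)\le2T\le B+Q_c(n)/c.$$

By Lemma 3.2 every job present at time $n$ entered after $n-r$. By Condition 3.2 these jobs require at most $d(b+2r+Q_c(n))$ work in total, which proves the second assertion. ∎

Because $c$ does not depend on $b$, the theorem also applies to random inputs. No independence between arrival times, routes and service requirements is needed.

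**Corollary 3.5** *Assume Condition 3.1, fix the initial jobs, and use the policy (3.1). Let $\rho\in(0,1)$, and let $X(n)$ be the total unfinished work plus the longest time spent in the network by a job present at time $n$.*

*(a) Suppose that $W(n,n+1]\le\bar\lambda(n)+\xi(n)$ for $n\ge0$, where $\bar\lambda(n)\in\rho K$ is arbitrary and $\xi$ is stationary and ergodic with mean zero. Then $\{X(n)\}$ is tight. This covers every stationary ergodic input with mean in $\rho K$.*

*(b) Suppose that for some filtration $W(n,n+1]$ is $\mathcal F_{n+1}$-measurable, and that for $n\ge0$*

$$E[W(n,n+1]\mid\mathcal F_n]\in\rho K,\qquad E[\,|W(n,n+1]|^2\mid\mathcal F_n]\le\sigma^2<\infty.$$

*Then $\limsup_{N\to\infty}N^{-1}\sum_{n<N}EX(n)<\infty$.*

**Proof** In both parts $\delta(-1)$ is the initial work, and all other values of $\lambda$ and $\delta$ at negative times are zero.

(a) Let $\varepsilon\doteq(1-\rho)/2$, choose $\alpha>0$ with $(\alpha,\dots,\alpha)\in\varepsilon K$, and put $\lambda_k(n)\doteq\bar\lambda_k(n)+\alpha$. Extend $\xi$ to negative times. As in Loynes' construction [12], the ergodic theorem shows that

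$$U(n)\doteq\max_k\sup_{m\le n}\sum_{m\le i<n}(\xi_k(i)-\alpha)$$

is finite and stationary. For $n\ge0$ put $\delta(n)\doteq|\xi(n)|1_{\{U(n+1)>b\}}$. Condition 3.2 follows by splitting $(m,n]$ at the last time at which $U\le b$. By dominated convergence we can choose $b$ so that $E\delta(0)<c$. The ergodic theorem then bounds $Q_c(n)$ by $\delta(-1)$ plus a finite stationary sequence, and Theorem 3.1 gives tightness.

(b) Let $\varepsilon\doteq1-\rho$, and let $\lambda(n)$ be the conditional mean. The martingales $M_k(n)\doteq W_k(0,n]-\sum_{0\le i<n}\lambda_k(i)$ have increments at least $-1$. Divide time into blocks of $b$ slots. Let $\delta(n)$ be the sum over $k$ of the increments, in slot $n$, of the running maximum of $M_k$ since the start of the current block. Within a block $M_k$ stays within $b$ of this maximum, so Condition 3.2 holds.

Let $\Delta_i$ be the sum of $\delta$ over block $i$. By Doob's inequality, $E[\Delta_i^2\mid\mathcal F_{ib}]\le4d^2\sigma^2b$. Choose $b$ with $2d\sigma\sqrt b\le cb/2$, and define

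$$Y_0\doteq\delta(-1),\qquad Y_{i+1}\doteq(Y_i+\Delta_i-cb)^+.$$

Then $EY_{i+1}^2\le EY_i^2-cb\,EY_i+\text{const}$, so the averages of $EY_i$ are bounded. Since $Q_c(n)\le Y_i+\Delta_i+cb$ throughout block $i$, the result follows from Theorem 3.1. ∎

## 4 The Cost of Not Observing the Queue Lengths

We have seen that the reports suffice for stability. They do not suffice for small backlogs. To show this we consider $d\ge2$ parallel fluid buffers with

$$K\doteq\{u\in\mathbb R^d_+:\|u\|\le1\},\qquad x_k(n+1)=(x_k(n)+\lambda_k(n)-u_k(n))^+,$$

where $\|\cdot\|$ is the Euclidean norm. The rates $\lambda(n)\in(1-\varepsilon)K$ are arbitrary, and $0\le x_k(0)\le3$. The report for slot $n$ states whether $x_k(n+1)=0$.

A controller that sees $x(n)$ can use $u(n)=x(n)/\max(1,\|x(n)\|)$. This keeps $\|x(n)\|\le3\sqrt d$ for every $\varepsilon$. Now consider deterministic policies that see only the reports, with unlimited memory and with knowledge of $\varepsilon$. Let $B(\varepsilon)$ be the infimum, over such policies, of the supremum of $x_k(n)$ over all $k$, $n$, initial states and inputs.

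**Theorem 4.1** *There are $0<c_1<c_2<\infty$, depending only on $d$, such that for all sufficiently small $\varepsilon>0$*

$$e^{c_1/\sqrt\varepsilon}\le B(\varepsilon)\le e^{c_2/\sqrt\varepsilon}.$$

*The upper bound holds for the policy (3.1) with all levels equal to one.*

**Proof** We begin with the upper bound. Here $w_k=\log a_k$, and $u=w/\|w\|$ when $w\ne0$. We always have $x_k\le3+a_k$, so it suffices to bound $A\doteq\max_ka_k$.

Let $\Gamma\doteq\sqrt{40d/\varepsilon}$. Suppose that $\log A\ge\Gamma$ on $[s,s+T)$ and $\log A(s-1)<\Gamma$. With $\xi\doteq\lambda-u$, in each of these slots

$$\langle w,\xi\rangle=-\tfrac12\|w\|\big(\|\xi\|^2+1-\|\lambda\|^2\big)\le-\tfrac12\Gamma\big(\|\xi\|^2+\varepsilon\big). \tag{4.1}$$

The increment of $w_kx_k$ in slot $n$ is at most $w_k\xi_k$ plus an error. The error is $w_k|\xi_k|$ if the buffer empties, and $x_k(n+1)/a_k(n)$ otherwise.

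In the first case the error is at most $\Gamma\xi_k^2/8+2a_k/\Gamma$, since $w_k^2\le a_k$. The ages of buffer $k$ that are reset during $[s,s+T)$ add up to at most $T+A(s)$.

In the second case, divide $[s,s+T)$ into runs as in Lemma 3.3, and let $z(n)$ be the mean of $|\xi_k|$ from the start of the current run through slot $n$. The error is at most $z(n)+x_k(s)/(n-s+1)$. Hardy's inequality, applied on each run, gives $\sum z^2\le4\sum\xi_k^2$. Since $z\le\Gamma z^2/32+8/\Gamma$,

$$\sum z\le\frac\Gamma8\sum\xi_k^2+\frac{8T}\Gamma.$$

We sum over slots and buffers. The terms in $\xi^2$ are absorbed by (4.1), and $10d/\Gamma=\Gamma\varepsilon/4$. Hence

$$\frac{\Gamma\varepsilon}4T\le\langle w(s),x(s)\rangle+\frac{2d}\Gamma A(s)+|x(s)|(1+\log T).$$

Since $A(s)\le e^\Gamma+1$, this forces $T\le e^{3\Gamma}$ for small $\varepsilon$. Thus $A\le e^\Gamma+1+e^{3\Gamma}$ at all times.

For the lower bound, let $\varepsilon\le1/1600$ and fix a policy. Start from $x(0)=3e_2$, and send fluid only to buffers 1 and 2. Let $Y\ge3$ be the supremum of $\max(x_1,x_2)$ over all such inputs and all times. We may assume that $Y<\infty$. Choose an input and a time at which one of the two contents exceeds $Y-\varepsilon$. Relabel so that this time is 0 and this content is $x_2(0)=y$.

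Let $u(0),u(1),\dots$ be the schedules that the policy would select if neither of the two buffers were ever again reported empty. Put

$$m(T)\doteq\max_{1\le t\le T}\frac1t\sum_{n<t}u_1(n),\qquad g(\ell)\doteq\sqrt{(1-\varepsilon)^2-\ell^2}.$$

For $0\le\ell\le3/4$ we have $g(\ell)\ge1-\ell^2-2\varepsilon$ and $g(\ell)\ge\sqrt{1-\ell^2}-4\varepsilon$. Suppose that

$$m(T)<\ell\le3/4,\qquad T(\ell^2+2\varepsilon)<y. \tag{4.2}$$

The constant input $(\ell,g(\ell))$ then keeps both buffers positive at times $1,\dots,T$, so the policy does select $u(0),\dots,u(T-1)$. Neither content can exceed $Y$, and therefore

$$(\ell-m(T))T\le Y,\qquad Tg(\ell)-\sum_{n<T}\sqrt{1-u_1(n)^2}\le\varepsilon. \tag{4.3}$$

Similarly, the input $(0,1-\varepsilon)$ in the first slot shows that $u_2(0)\ge1-2\varepsilon$. Hence $m(1)\le2\sqrt\varepsilon\le1/20$.

If $m(\lceil21Y\rceil)\le1/20$, then $\ell=1/10$ and $T=\lceil21Y\rceil$ satisfy (4.2) and violate the first inequality of (4.3). So there is a least $T_1$ with $m(T_1)>1/20$, and $2\le T_1\le22Y$.

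For $2\le T\le T_1$ we have $m(T)\le1/20+1/T$, and hence

$$T(m(T)^2+2\varepsilon)\le Y/10+3/5<y.$$

We may therefore let $\ell\downarrow m(T)$ in (4.3). If $m(T)>m(T-1)$, then $m(T)$ is the mean of $u_1(0),\dots,u_1(T-1)$. The second derivative of $\sqrt{1-v^2}$ is at most $-1$, so in this case (4.3) gives

$$\tfrac12\sum_{n<T}(u_1(n)-m(T))^2\le5\varepsilon T.$$

By the Cauchy–Schwarz inequality on the first $\lceil T/2\rceil$ slots,

$$m(T)\le m(\lceil T/2\rceil)+\sqrt{20\varepsilon}.$$

Since $m$ is nondecreasing, this inequality extends to all $T\le T_1$. Iterating it, we find

$$\tfrac1{20}<m(T_1)\le5\sqrt\varepsilon\,(2+\log_2T_1).$$

Thus $22Y\ge T_1\ge2^{1/(100\sqrt\varepsilon)-2}$, which proves the lower bound. ∎

**Remark** The lower bound persists if the controller also sees the amount of fluid served in each slot. It also applies, at load $1-\varepsilon/2$, to any polytope of schedules that lies between $(1-\varepsilon/2)K$ and $K$. We have not determined the optimal order in $\varepsilon$ for a fixed polytope.

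## 5 Three Examples

**Example 1: The Four Class Network.** In the network of [3, Section 5], fluid passes through buffers $1,2,3,4$ in order. One server attends to buffer 1 or 4, and the other to buffer 2 or 3, at rates $\mu_i$. We allow arrivals at every buffer, at rates $\lambda_i(t)\ge0$. These may vary arbitrarily, provided that the flows $\nu_i\doteq\lambda_1+\dots+\lambda_i$ satisfy

$$\frac{\nu_1}{\mu_1}+\frac{\nu_4}{\mu_4}\le\rho,\qquad\frac{\nu_2}{\mu_2}+\frac{\nu_3}{\mu_3}\le\rho$$

for some $\rho<1$. For $p\in\mathcal P$ put $q_i\doteq\langle p,\gamma_i\rangle$. Then $\langle p,\lambda\rangle=\sum_i\nu_iq_i$, and so

$$H(p)\le-(1-\rho)\big[\max(\mu_1q_1,\mu_4q_4)+\max(\mu_2q_2,\mu_3q_3)\big].$$

Thus $\varepsilon>0$ and Theorem 2.2 applies. Each server selects the buffer with the larger value of

$$\mu_i\Big(\log a_i-\max_{l>i}\log a_l\Big)^+,$$

where an empty maximum is zero.

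**Example 2: A Network of Crossbar Switches.** Packets of arbitrary, unobserved lengths follow routes of at most $L$ hops, and transmission can be preempted. Each switch keeps one buffer for each combination of input, output and hop count. Under (3.1), a switch gives each input-output pair the largest weight $f_h(a)$ among the buffers of that pair. It then selects a matching of maximum weight, and serves the corresponding buffers. No switch counts packets or communicates with another.

Suppose that for some $\rho<1$ and $\sigma<\infty$, the packets entering the network in any interval of length $t$ require at most $\rho t+\sigma$ of transmission time at each port. Birkhoff's theorem on doubly stochastic matrices then gives (3.2), and Theorem 3.1 shows that all delays are bounded.

**Example 3: Bandwidth Sharing.** Each buffer holds the file transfers on one route, and $K$ is defined by the link capacities. There is a single level. In each slot the policy solves a linear program, in which a route is weighted by the logarithm of the time since it was last idle. Suppose that the work arriving in successive slots is stationary and ergodic, with mean load below capacity on every link. By Corollary 3.5(a), the unfinished work and the time spent by the oldest transfer are tight. This requires no moment beyond the first, and it holds for any order of service within the routes.
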